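# Balancing Strassen's Algorithm in Shared Memory by Wrap-Around

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang and Gao showed that Strassen's algorithm can be balanced, cache-obliviously, over any number $p=o(n)$ of processors with private ideal caches and a shared memory. Their algorithm prunes the recursion tree at many depths, and their analysis sums a geometrically decreasing sequence of subproblems on each processor.

We give a simpler proof of their theorem. We cut the tree at one depth and schedule the resulting equal jobs by McNaughton's wrap-around rule, which moves each job at most once. Each processor then meets a constant number of jobs, and the sequential bounds carry over directly. For every $p\le n$, the loads differ by only $O(\log p)$ arithmetic operations. The cache bound is theirs when the line size is $O(n^2/p)$, which includes their whole strong scaling range. A small variant recovers their per-processor bound for every line size, up to an unavoidable additive constant. With tall caches and sufficiently short lines, the same rule also gives their bounds for classic rectangular multiplication.

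## I. Introduction

The cache-oblivious algorithms of Frigo et al. [1] use a cache efficiently without knowing its size $Z$ or its line size $L$. Their recursion trees have a fixed branching factor, which makes them awkward to share among an arbitrary number $p$ of processors. Strassen's algorithm [2] is the standard example. The communication-optimal algorithm of Ballard et al. [3] is designed for $p$ a power of $7$, and its authors asked for an equally efficient algorithm for every $p$.

Tang and Gao [4] answered the shared-memory form of this question with a processor-aware but cache-oblivious (PACO) algorithm. We take this headline result, Theorem 13 of [4], as the theorem to be proved. Write $\omega=\log_2 7$ and

$$
F=\frac{n^{\omega}}{pLZ^{\omega/2-1}}+\frac{n^2}{Lp^{2/\omega}} .
$$

The theorem says that for $p=o(n)$, a PACO algorithm multiplies two $n\times n$ matrices in $O(n^\omega)$ work and $O(n^\omega/p)$ time. It uses $O(p^{1-2/\omega}n^2)$ temporary space and incurs $O(F)$ cache misses per processor. The loads agree up to lower-order terms, and strong scaling is perfect when $n=\Omega(Z)$.

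The difficulty lies in having the last two sentences hold together. Dealing out $\Theta(p)$ whole subproblems can leave a constant-factor imbalance, while dealing out many more inflates space and communication. Tang and Gao resolve this by subdividing the leftover subproblems again and again.

**Contributions (Table I):** We observe that leftover subproblems need not be subdivided. It suffices to start a subproblem on one processor and finish it on another. McNaughton's rule [5] arranges this without idle time. Our only additional point about the rule is that part of a job costs no more cache misses than the whole job, apart from a constant for the hand-over.

We thus prove the theorem with a different algorithm and a simpler analysis (Theorem 4 and Corollary 5). The upper bounds are proved from Strassen's identities alone. We also treat classic rectangular multiplication, under stated assumptions on the cache (Theorem 7). The results of [4] on dynamic programming and sorting are outside our scope.

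| Algorithm | Depths at which subproblems are assigned | Pieces per processor | Load imbalance |
|---|---|---|---|
| Theorem 13 of [4] | $O(\log n)$ | $O(\log n)$ | lower order |
| Corollary 14 of [4] | depends on $\epsilon$ | depends on $\epsilon$ | a fraction $\epsilon$ |
| Theorem 4 here | $1$ | at most $9$ | $O(\log p)$ operations |

*Table I: Three partitions of Strassen's algorithm, for $p=o(n)$.*

## II. Models

As in [4], we use the ideal distributed cache model of Frigo and Strumpen [6]. There are $p$ identical processors and an unbounded shared memory. Each processor has a private, fully associative cache of $Z$ words, with lines of $L$ words and optimal replacement. The caches do not interfere with each other, and false sharing is ignored. We assume that a cache holds at least a sufficiently large constant number of lines. Matrices are stored in row-major order.

A task is any set of vertices of the computation DAG that is assigned to one processor. In particular, a sequential program may be divided into two tasks. To implement this, one processor stops after a counted number of operations and saves its $O(1)$ registers, and another resumes from them. The call stack stays in shared memory.

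## III. Algorithm Design and Analysis

**General algorithm:** Divide the problem into $\Theta(p)$ independent sequential *jobs*, none longer than the average load. Write the jobs in a row and cut the row into $p$ equal segments. Processor $i$ works through segment $i$ from left to right. A job always executes its operations in their original order, so a job that is cut *starts* on the right-hand processor and *finishes* on the left-hand one.

```
time →
P1:   1 1 1 2 2 2 3
P2:   3 3 4 4 4 5 5
P3:   5 6 6 6 7 7 7
```

*Fig. 1: Seven jobs of length 3 on three processors. Job 3 moves from P2 to P1, and job 5 from P3 to P2.*

### A. Complexity counting

We follow the conventions of [4]. Each arithmetic operation takes unit time, and cache misses are counted separately. A task starts with an empty cache and flushes it at the end. Counting write-backs would at most double our bounds.

We write $T_p^{\Sigma}$ and $Q_p^{\Sigma}$ for the total work and the total number of misses. We write $T_p^{\max}$ and $Q_p^{\max}$ for the corresponding maxima along a critical path, which also bound the costs of any single processor.

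**Perfect Strong Scaling Property:** This is the conjunction of two conditions [4].

1. *Optimal balanced computation:* $T_p^\Sigma$ matches the sequential work asymptotically, $T_p^{\max}=O(T_p^\Sigma/p)$, and the loads differ by a lower-order term.
2. *Optimal balanced communication:* $Q_p^\Sigma$ matches the sequential cache complexity asymptotically, and $Q_p^{\max}=O(Q_p^\Sigma/p)$.

### B. The wrap-around rule

The schedule in the following lemma is McNaughton's [5].

**Lemma 1.** *Let $c$ be a constant positive integer. Suppose that independent jobs perform $W$ operations in total, and that each performs between $W/(cp)$ and $W/p$. Suppose that each incurs at most $q$ misses when run alone. Then they can be run on $p$ processors, without waiting, so that each processor performs $\lfloor W/p\rfloor$ or $\lceil W/p\rceil$ operations in at most $c+2$ pieces of jobs. Moreover, $Q_p^{\max}=O(q+1)$.*

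*Proof.* Lay the jobs end to end on $[0,W]$ and cut at the points $\lfloor iW/p\rfloor$. No segment is shorter than a job, so each job is cut at most once. A segment contains at most $c$ whole jobs and two partial ones.

**Computation:** Suppose that a job has $x$ units at the end of segment $i$ and $y$ units at the start of segment $i+1$. Processor $i+1$ performs its first $y$ operations and is done with them at time $y$. Processor $i$ needs the job at time $\ell-x$, where $\ell$ is the length of segment $i$. Since $x+y\le\ell$, it does not wait.

**Communication:** A piece can first load the lines that the uninterrupted job would hold at that moment, and then imitate its replacement decisions. The uninterrupted job paid an earlier miss for each of those lines. So the piece costs at most $q$ misses, plus $O(1)$ for the hand-over, and an ideal cache does no worse. Every dependency between processors starts at a first piece, which itself depends on nothing. Hence any chain of pieces has length at most $c+3$. ∎

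### C. Strassen's algorithm

We first write one level of Strassen's recursion as two plain loops. A *stack* is a list of $s\times s$ matrices placed one below another in a single row-major array. Stacks are added and multiplied matrix by matrix. For even $s$ and $u,v\in\{0,1\}$, put

$$X_{uv}[i,j]=X[2i+u,\,2j+v].$$

This is a stack of matrices of order $s/2$. Separating even from odd summation indices shows that $C=AB$ means $C_{uv}=A_{u0}B_{0v}+A_{u1}B_{1v}$. Strassen's identities [2] therefore apply:

$$
\begin{aligned}
(S_1,\dots,S_7)&=(A_{00}+A_{11},\ A_{10}+A_{11},\ A_{00},\ A_{11},\ A_{00}+A_{01},\ A_{10}-A_{00},\ A_{01}-A_{11}),\\
(T_1,\dots,T_7)&=(B_{00}+B_{11},\ B_{00},\ B_{01}-B_{11},\ B_{10}-B_{00},\ B_{11},\ B_{00}+B_{01},\ B_{10}+B_{11}),
\end{aligned}
$$

and, with $M_r=S_rT_r$,

$$
\begin{aligned}
C_{00}&=M_1+M_4-M_5+M_7, & C_{01}&=M_3+M_5,\\
C_{10}&=M_2+M_4, & C_{11}&=M_1-M_2+M_3+M_6 .
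\end{aligned}
$$

Let $S$, $T$ and $M$ be the stacks obtained by concatenating the $S_r$, the $T_r$ and the $M_r$, so that $M=ST$. The loop SPLIT computes $S,T$ from $A,B$. The loop MERGE computes $C$ from $M$. Both run over the positions $(i,j)$ in row-major order. Their iterations are independent and take $10$ and $8$ operations, respectively.

The sequential algorithm SEQ multiplies two scalars directly. On larger matrices it calls SPLIT, recurses on the seven pairs, and calls MERGE. The next two lemmas are standard. We include their proofs for completeness.

**Lemma 2.** *Any $t$ consecutive iterations of SPLIT or MERGE incur $O(1+t/L)$ misses.*

*Proof.* The iterations touch one interval of each $S_r$, $T_r$ or $M_r$. In $A$, $B$ or $C$, they touch a run of complete row pairs and at most two partial row pairs. These are $O(1)$ intervals of total length $O(t)$. Each array reference in the loop body moves only forward through memory, so it suffices to keep one line per reference. ∎

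**Lemma 3** (cf. [1]). *On matrices of order $h$, a power of two, SEQ performs $7h^\omega-6h^2$ operations in $O(h^2)$ space. It incurs $O\big(1+h^2/L+h^\omega/(LZ^{\omega/2-1})\big)$ misses.*

*Proof.* The work satisfies $w(1)=1$ and $w(h)=7w(h/2)+18(h/2)^2$, which gives the stated count. Keep the temporaries on the call stack. A call of order $s$ then touches four intervals of $O(s^2)$ words: its three matrices and its part of the call stack. So, for some constant $\alpha>0$, a call with $s^2\le\alpha Z$ fits in cache and incurs $Q(s)=O(1+s^2/L)$ misses. For larger calls, Lemma 2 gives $Q(s)\le 7Q(s/2)+O(s^2/L)$. Unrolling down to $s=\Theta(\sqrt Z)$ gives $Q(h)=O\big((h/\sqrt Z)^\omega Z/L\big)$. ∎

The parallel algorithm, WRAP-STRASSEN, is as follows. Let $n$ be a power of two, and put

$$d=\lceil\log_7p\rceil,\qquad b=7^d,\qquad h=n/2^d .$$

1. Apply SPLIT $d$ times, obtaining two stacks of $b$ matrices of order $h$.
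2. Multiply the $b$ pairs by SEQ, scheduling these jobs by Lemma 1.
3. Apply MERGE $d$ times.

Each loop in steps 1 and 3 is divided into $p$ intervals of iterations, as equally as possible. Barriers separate the $2d+1$ phases. The algorithm uses neither $Z$ nor $L$.

For other $n$, we pad with zeros to the next power of two and remove the padding at the end. These copies, divided evenly, need no arithmetic, $O(n^2)$ space and $O(1+n^2/(pL))$ misses per processor.

**Theorem 4.** *For every $p\le n$, WRAP-STRASSEN multiplies two $n\times n$ matrices over a ring with*

$$T_p^\Sigma=O(n^\omega),\qquad T_p^{\max}\le T_p^\Sigma/p+O(\log p),\qquad Q_p^{\max}=O(F+1+\log p),$$

*using $O(p^{1-2/\omega}n^2)$ temporary space. The loads of any two processors differ by $O(\log p)$. If $L=O(n^2/p)$, then $Q_p^{\max}=\Theta(F)$ and $Q_p^\Sigma=\Theta(pF)$. The Perfect Strong Scaling Property holds whenever $n=\Omega(Z)$.*

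*Proof.* We may assume that $n$ is a power of two and that $p\ge 2$. We have $p\le b<7p$, so Lemma 1 applies to the $b$ equal jobs with $c=7$. Also $h=n/b^{1/\omega}=\Theta(n/p^{1/\omega})$, whence

$$F=\Theta\!\left(\frac{h^\omega}{LZ^{\omega/2-1}}+\frac{h^2}{L}\right).$$

After $j$ splits, a stack has $N_j=(7/4)^jn^2$ entries, and

$$\sum_{j=0}^dN_j\le\tfrac73\,bh^2=O(ph^2).\tag{1}$$

The stacks and the $b$ job workspaces thus occupy $O(ph^2)=O(p^{1-2/\omega}n^2)$ words.

**Optimal balanced computation:** The algorithm performs exactly the operations of SEQ on $A,B$, in another order. It is therefore correct, and $T_p^\Sigma=7n^\omega-6n^2$. The loads differ by at most $10$ in a SPLIT, at most $8$ in a MERGE, and at most $1$ in step 2. Nobody waits within a phase. So the total loads differ by at most $18d+1$, and $T_p^{\max}\le T_p^\Sigma/p+18d+1$.

**Optimal balanced communication:** By Lemmas 1 and 3, step 2 costs $O(1+F)$ misses along a critical path. By Lemma 2 and (1), the loops cost

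$$O\Big(\sum_{j<d}\Big(1+\frac{N_j}{pL}\Big)\Big)=O(d+h^2/L).$$

If $L=O(n^2/p)$, then every $N_j/(pL)$ is $\Omega(1)$, and so is $h^2/L$. The additive ones are then absorbed, giving $Q_p^{\max}=O(F)$ and $Q_p^\Sigma=O(pF)$.

To see that these two bounds are tight, we use a theorem of Ballard et al. [7]. It states that a sequential execution of Strassen's algorithm of order $h$, without recomputation and with $3h^2>Z$, moves $\Omega(h^\omega/Z^{\omega/2-1})$ words. Every job must also read its $2h^2$ inputs. So each of the $b\ge p$ jobs costs $\Omega(F)$ misses. This holds for a cut job too, since its two pieces together form a sequential execution.

Finally, let $n=\Omega(Z)$. Then $n^2/p\ge n=\Omega(Z)$, so $L=O(n^2/p)$ and $h^2=\Omega(Z)$. The first term of $F$ dominates, and $Q_p^\Sigma=\Theta\big(n^\omega/(LZ^{\omega/2-1})\big)$, the sequential cache complexity. ∎

The bound $O(F)$ in [4] has no term for rounding up to whole lines. Some such term is needed in general, because $F=o(1)$ when $L/h^2\to\infty$. The following variant needs only a constant, and so recovers the theorem for every line size.

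**Corollary 5.** *For every $p\le n$ and every line size, a variant of WRAP-STRASSEN incurs $O(1+F)$ misses on each processor. Its work and space are as in Theorem 4, and its time and all its loads are $(1+o(1))\,T_p^\Sigma/p$.*

*Proof.* Cut every loop into chunks of $h^2$ iterations. There are $2\sum_{j<d}7^j4^{d-j-1}=2(7^d-4^d)/3<5p$ chunks in all. Deal them out cyclically, continuing from each loop to the next. A processor receives at most five chunks, which cost $O(1+h^2/L)$ misses by Lemma 2. The loops take $O(dh^2)$ time. This is $o(h^\omega)$, because $d=O(\log n)$ and $h=\Omega(n^{1-1/\omega})$. Step 2 is unchanged and takes $\Theta(h^\omega)$ time. ∎

**Discussions:** The proof in [4] follows leftover subproblems down the tree, shows that the pieces on each processor shrink geometrically, and charges the matrix additions to the multiplications. A second algorithm, with its own estimate of the imbalance, is then needed to obtain constantly many pieces (Corollary 14 of [4]).

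Here there are no leftovers, and the additions are counted exactly. The schedule knows nothing about a job except its length, and the balance comes from the single inequality $x+y\le\ell$. Since each processor runs at most nine pieces, Theorem 4 covers the constant-pieces result as well. The price is that at most $p-1$ jobs are suspended, once each.

### D. Classic rectangular multiplication

Let $A$ be $n\times k$ and $B$ be $k\times m$ over a semiring, with $n\ge m\ge k$. Put

$$\mu=\min\{pmk,\ \sqrt{pnmk^2},\ p^{1/3}(nmk)^{2/3}\}.$$

We use the following sequential result.

**Lemma 6** ([1, Theorem 2.1]). *Assume $Z=\Omega(L^2)$. Recursively halving the longest dimension computes an $x\times y\times z$ product of row-major blocks with $xyz$ multiply-adds and*

$$O\big(x+y+z+(xy+yz+zx)/L+xyz/(L\sqrt Z)\big)$$

*misses. It needs no temporary space other than its call stack.*

Assume $8p\le n$. For a power of two $s$, let $a_x=\lceil x/s\rceil$, and take the largest $s$ for which $b=a_na_ma_k\ge8p$. The algorithm WRAP-MM divides each dimension $x\in\{n,m,k\}$ into $a_x$ parts, as equally as possible. It runs the $b$ block products by Lemmas 6 and 1, writing into $a_k$ copies of the output, the first of which is $C$ itself. Each processor then sums the copies over an interval of $\lfloor nm/p\rfloor$ or $\lceil nm/p\rceil$ entries.

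**Theorem 7.** *Assume $8p\le n$, $Z=\Omega(L^2)$ and $L=O(\min\{m,\sqrt{nm/p}\})$. Then WRAP-MM has $T_p^\Sigma=O(nmk)$ and $T_p^{\max}\le T_p^\Sigma/p+k$, and its loads differ by at most $k$. Apart from call stacks, it uses $O(\mu)$ temporary space, and*

$$Q_p^{\max}=O\!\left(\frac1p\Big(\frac{nmk}{L\sqrt Z}+\frac{nm+nk+mk+\mu}{L}\Big)\right).$$

*Proof.* Doubling $s$ divides $b$ by at most $8$, so $8p\le b<64p$.

**Optimal balanced computation:** Each side of a block is within a factor $2$ of its average $x/a_x$. Block volumes therefore lie between $nmk/(512p)$ and $nmk/p$, and Lemma 1 applies. The final sum takes $(a_k-1)nm$ operations and adds at most $a_k-1\le k-1$ to the imbalance.

**Optimal balanced communication:** From $64p>b\ge\max\{n/s,\ nm/s^2,\ nmk/s^3\}$ we get $nmk/s=O(\mu)$. Since $a_x\le1+x/s$, the total face area of the blocks is

$$nm\,a_k+nk\,a_m+mk\,a_n\le nm+nk+mk+O(\mu),$$

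and the extra copies of $C$ occupy $(a_k-1)nm=O(\mu)$ words. Each block has an $O(1/p)$ share of the total area and volume.

We also have $s>\sqrt{nm/p}/8$, so the sides of a block along $n$ and $m$ are $\Omega(L)$. The term $x+y+z$ of Lemma 6 is thus absorbed by the area term, and Lemma 1 gives the stated bound for the jobs. The final sum costs each processor $O(a_knm/(pL))$ misses, which is within the same bound. ∎

**Discussions:** These are the upper bounds of Theorem 9 of [4], whose proof distinguishes three regimes of $p$. Here the three terms of $\mu$ come from three lower bounds on the single number $b$. Our restriction on $L$ accounts for partly used lines at the ends of rows, which are not counted in [4].

## IV. Concluding Remarks

**More Related Works:** Unfolding the top levels of Strassen's recursion breadth-first is standard [3], [8]. Indexing by parity so that each level becomes one loop resembles the constant-geometry FFT [9]. Bounding parallel cache misses through segments of a sequential execution is the method of Frigo and Strumpen [6].

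Benson and Ballard [10] give a practical hybrid of task and data parallelism for fast multiplication on shared memory. For classic multiplication, the closest idea we know is Stream-K [11]. It cuts a linear order of tile iterations evenly and adds up the partial sums of the tiles that are cut. We pass on the state of a cut job instead, so the job's structure plays no role. Georganas et al. [12] partition classic multiplication along a space-filling curve, and prove communication bounds under power-of-two hypotheses.

**Conclusions:** In shared memory, Strassen's algorithm can be balanced over any $p\le n$ processors by one cut of its recursion tree and a classical scheduling rule. We have not analyzed distributed memory, where the question of [3] was originally posed, and we have not measured the practical cost of suspending a job.

## References

[1] M. Frigo, C. E. Leiserson, H. Prokop, and S. Ramachandran, "Cache-oblivious algorithms," *ACM Trans. Algorithms* 8(1), 2012.

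[2] V. Strassen, "Gaussian elimination is not optimal," *Numer. Math.* 13, 354–356, 1969.

[3] G. Ballard, J. Demmel, O. Holtz, B. Lipshitz, and O. Schwartz, "Communication-optimal parallel algorithm for Strassen's matrix multiplication," *SPAA*, 193–204, 2012.

[4] Y. Tang and W. Gao, "Balanced partitioning of several cache-oblivious algorithms," arXiv:2011.01441, 2020. Short version in *SPAA* 2020, 575–577. Theorem numbers refer to the arXiv version.

[5] R. McNaughton, "Scheduling with deadlines and loss functions," *Management Science* 6(1), 1–12, 1959.

[6] M. Frigo and V. Strumpen, "The cache complexity of multithreaded cache oblivious algorithms," *Theory Comput. Syst.* 45(2), 203–233, 2009.

[7] G. Ballard, J. Demmel, O. Holtz, and O. Schwartz, "Graph expansion and communication costs of fast matrix multiplication," *J. ACM* 59(6), 2012.

[8] W. F. McColl and A. Tiskin, "Memory-efficient matrix multiplication in the BSP model," *Algorithmica* 24, 287–297, 1999.

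[9] M. C. Pease, "An adaptation of the fast Fourier transform for parallel processing," *J. ACM* 15(2), 252–264, 1968.

[10] A. R. Benson and G. Ballard, "A framework for practical parallel fast matrix multiplication," *PPoPP*, 2015. arXiv:1409.2908.

[11] M. Osama, D. Merrill, C. Cecka, M. Garland, and J. D. Owens, "Stream-K: Work-centric parallel decomposition for dense matrix-matrix multiplication on the GPU," arXiv:2301.03598, 2023.

[12] E. Georganas, A. Heinecke, and P. Dubey, "Space filling curves is all you need: Communication-avoiding matrix multiplication made simple," arXiv:2601.16294, 2026.
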